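\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hF}{\mathbb{F}}
\newcommand{\hS}{\mathbb{S}}
\newcommand{\hD}{\mathbb{D}}
\newcommand{\hQ}{\mathbb{Q}}
\newcommand{\dTV}{\mathrm{d}_{\mathsf{TV}}}
\newcommand{\dH}{\mathrm{d}_{\mathsf{H}}}
\newcommand{\dist}{\mathrm{d}}
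\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{From Identification to Estimation:\\ Characterizing Regression under Sample Selection Biases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which selection biases can be undone with finitely many samples? We consider regression in which an unknown rule, depending on both the covariate and the outcome, decides whether the outcome is recorded. Kher, Lee, Mehrotra, and Zampetakis \cite{KLMZ26} characterized the classes in which the regression function is identifiable. For estimation they gave a sufficient condition, which requires finite covers of all four components of the model, including the selection rule.

We give a necessary and sufficient condition for estimation. It asks that a random test of a single observation separate each pair of conflicting models with probability bounded away from zero. Sufficiency needs no regularity, necessity needs less regularity than \cite{KLMZ26} assume, and neither needs a cover. The parameters of the condition determine the sample complexity up to a square, and the square is attained. When the other three components have finite covers, we deduce that estimation is possible exactly when the closure of the class, with selection rules in the weak topology, is identifiable. We also show that convex classes of selection rules drop out of the earlier sample bound, and we extend the characterization to the distribution-free setting. Finally, we find the exact exponent of the sample complexity for probit participation with bounded frictions, a model for which \cite{KLMZ26} prove only identification.
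\end{abstract}

\section{Introduction}

Wages are recorded for people who work, bids for bidders who enter, and clinical outcomes for patients who stay in the trial. In each case the chance of seeing an outcome depends on the outcome, so regression on the recorded data is biased. Since Heckman's work, the usual remedy has been to impose a specific structure on the selection rule and correct for it \cite{Hec79,AP93,DNV03}.

Kher, Lee, Mehrotra, and Zampetakis \cite{KLMZ26} recently placed these approaches in one model. The regression function, selection function, covariate law, and noise law form an unknown tuple in a known class $\Theta$. Their Problem~1 asks for the minimal assumptions on $\Theta$ under which the regression function can be (1) identified and (2) estimated at a uniform rate. Their main theorem answers the first part. For the second part they show that it suffices to have separation in total variation, regularity, and a finite cover of each component class.

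The cover of the selection class is a serious restriction. Already when the rule may depend arbitrarily on a continuous covariate, as in several of their examples, no finite cover exists at small scales. Yet the hypothesis cannot simply be deleted: without it, estimation can be impossible (Proposition~\ref{prop:tight}). This leaves the following question.
\begin{quote}\centering
\emph{What, beyond identifiability, is needed to estimate a regression function\\ when the selection rule may be arbitrarily complex?}
\end{quote}

\subsection{Our Contributions}

\paragraph{Main Result (Section~\ref{sec:main}).}
We answer the second part of Problem~1 of \cite{KLMZ26} for all regular classes, Cartesian or not. Estimation is possible if and only if Condition~\ref{cond:random} holds at every accuracy (Theorem~\ref{thm:main}). The condition involves only the law of one observation. It defines a number $\kappa(\eps)$ that is related to the optimal sample complexity $n^\star(\eps)$ by
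\[
n^\star(\eps)\le 6\kappa(\eps)
\qquad\text{and}\qquad
\kappa(180\eps)=O\Big(n^\star(\eps)\big(n^\star(\eps)+B_\eps/\eps\big)\log(2/\sigma)\Big).
\]
Here $\sigma$ is a smoothness constant and $B_\eps$ is an effective bound on the regressors. Neither the square nor the logarithm can be removed (Proposition~\ref{prop:tight}). Our results are statistical, and we make no claim about running time.

\paragraph{Strengthening the Theorems of \cite{KLMZ26} (Sections~\ref{sec:closure} and~\ref{sec:convex}).}
\begin{enumerate}
\item Suppose that the regressors, covariate laws, and noise laws of a regular class have finite covers. Then estimation is possible exactly when the identifiability condition of \cite{KLMZ26} holds for a closure of $\Theta$ (Theorem~\ref{thm:closure}). For closed classes, the conclusion of their main theorem therefore improves from identification to uniform finite-sample estimation.
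\item We recover their sample bound and remove terms from it (Theorem~\ref{thm:convex}). A convex selection class contributes no covering number. Under a further mixing property, neither does the class of covariate laws.
\end{enumerate}

\paragraph{Applications (Section~\ref{sec:app}).}
For the bounded-friction model of \cite{KLMZ26} with a probit link, bounded coefficients, and least responsiveness $\rho_L$, we prove $n^\star(\eps)=\eps^{-2-1/\rho_L^2+o(1)}$ in each fixed dimension (Theorem~\ref{thm:friction}). We also characterize estimation when every covariate law on a countable domain is allowed (Theorem~\ref{thm:free}).

\paragraph{Comparison to Feldman and Ghazi \cite{FG17}.}
The closest technique comes from statistical queries. Feldman \cite{Fel17} characterizes query complexity through random queries that distinguish distributions. For classes with bounded density ratios, Feldman and Ghazi replace a query of $n$ observations by random queries of one observation, with additive tolerance of order $1/n$. They find these queries by sampling from a reference law, and we borrow this idea. In our terms, an additive gap of order $1/n$ gives a margin of order $1/n^2$ and hence a cubic bound on $\kappa$. Our proof obtains the optimal margin $1/n$. It also handles a target that is a function, under a loss that depends on the unknown covariate law.

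\subsection{Related Work}

\paragraph{Selection Bias and Missing Data.}
Identification of treatment effects has been characterized in a similar language \cite{CKMMZ25,QKHSL26}. Finite-sample guarantees under unknown selection are known for particular models. These include realizable contamination \cite{MVBWS24,VPHK26,DKP26}, truncated linear regression \cite{KMKC26}, and the Gaussian selection model \cite{Son26}. The results on realizable contamination already allow selection functions with no finite cover. Our aim is a criterion that applies across models.

\paragraph{Existence of Consistent Estimators.}
Le Cam and Schwartz \cite{LS60} characterize uniform consistency for a fixed parameter space through tests of all sample sizes; see also \cite{Yat85} and, for testing, \cite{LRR26}. That criterion is qualitative and refers to every product law. The compactness argument for Theorem~\ref{thm:closure} is in its spirit. Building estimators from tests between convex sets is due to Le Cam \cite{LC73} and Birg\'e \cite{Bir83}, and Theorem~\ref{thm:convex} applies their method. Our exponential-moment tests are the ``detectors'' of \cite{GJN15}.

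\section{Preliminaries}

\emph{Distributions.} We write $\cP[t]=\E_{Z\sim\cP}\,t(Z)$ and $\norm{f}_{\cD}=\cD[|f|]$. Total variation distance is $\dTV$, and squared Hellinger distance is $\dH^2(\cP,\cP')=\frac12\int(\sqrt p-\sqrt{p'})^2$. Recall that $\dH^2\le\dTV\le\sqrt2\,\dH$. Both $\dTV$ and $\dH^2$ are jointly convex, subadditive over products, and nonincreasing under Markov kernels.

\emph{Tests.} A \emph{test} is a bounded measurable function of one observation. A \emph{random test} is a jointly measurable family of tests indexed by a probability space, whose measure we denote by $\Pi$.

\begin{definition}[Separation]
Let $\gamma\in(0,1]$. A law $\cP$ is \emph{$\gamma$-positive} for a test $t$ if $\cP[e^{-t}]\le e^{-\gamma}$, and \emph{$\gamma$-negative} if $\cP[e^{t}]\le e^{-\gamma}$. The test \emph{$\gamma$-separates} two laws if one is $\gamma$-positive and the other is $\gamma$-negative. We call $\gamma$ the \emph{margin}.
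\end{definition}

The positive laws form a convex set, and so do the negative laws. By Cauchy--Schwarz, $\gamma$-separated laws satisfy
\begin{equation}\label{eq:hell}
\dH^2(\cP,\cP')\ge 1-e^{-\gamma}\ge\gamma/2 .
\end{equation}
In particular, no law is both positive and negative. To construct tests we use the \emph{gain}
\[
V(v;\cP,\cP')=(\cP-\cP')[v]-(\cP+\cP')[v^2].
\]
Since $e^a\le1+a+a^2$ for $|a|\le1$ and $\log(1+a)\le a$, every $v$ with $|v|\le1$ satisfies
\begin{equation}\label{eq:gain}
\log\cP[e^{-v}]+\log\cP'[e^{v}]\le -V(v;\cP,\cP').
\end{equation}
The next lemma is a version of the Le Cam--Birg\'e test. Appendix~\ref{app:convex} gives a proof.

\begin{lemma}\label{lem:convex}
Let $A,A'$ be nonempty convex sets of laws dominated by one $\sigma$-finite measure. Suppose $\dH(\cP,\cP')\ge h>0$ for all $\cP\in A$ and $\cP'\in A'$. Then for some test, every law in $A$ is $(h^2/4)$-positive and every law in $A'$ is $(h^2/4)$-negative.
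\end{lemma}

\section{Model of Regression with Sample-Selection Bias}

We use the model of \cite{KLMZ26}. Let $\cX\subseteq\R^d$ be a Borel set and let $\cZ=\cX\times(\R\cup\{\emptyset\})$.

\begin{definition}[Sample-Selection Model]
A tuple $\theta=(f,s,\cD,\cQ)$ consists of a measurable regressor $f\colon\cX\to\R$, a measurable selector $s\colon\cX\times\R\to[0,1]$, a covariate law $\cD$, and a noise law $\cQ$. Draw $X\sim\cD$ and $\xi\sim\cQ$ independently and put $Y=f(X)+\xi$. The law of $(X,Y)$ is the \emph{latent law} $\cP_\theta=\cP_{f,\cD,\cQ}$. The observation is $(X,Y)$ with probability $s(X,Y)$, and $(X,\emptyset)$ otherwise. Its law is the \emph{censored law} $\cC_\theta$.
\end{definition}

The true tuple $\theta^\star=(f^\star,s^\star,\cD^\star,\cQ^\star)$ lies in a known class $\Theta\subseteq\hF\times\hS\times\hD\times\hQ$, which is \emph{Cartesian} if it equals the product. Throughout, noise laws have Lebesgue densities, and covariate laws have densities with respect to one $\sigma$-finite measure. The censored laws are then separable in total variation. Components of a second tuple $\theta'$ carry primes.

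An \emph{estimator} is a jointly measurable map $(S,x)\mapsto\hat f_S(x)$, where $S\in\cZ^n$. (For randomized estimators, one also averages over the seed in the proofs below.)

\begin{definition}[Estimation]
Let $n^\star(\eps)$ be the least $n\ge1$ for which some estimator satisfies
\[
\Pr\nolimits_{S\sim\cC_\theta^n}\big(\norm{\hat f_S-f}_{\cD}\le\eps\big)\ge 9/10\qquad\text{for all }\theta\in\Theta .
\]
The class $\Theta$ \emph{enables estimation} if $n^\star(\eps)<\infty$ for every $\eps>0$.
\end{definition}

Some of our results use the following assumption.

\begin{assumption}[Regularity]\label{asmp:reg}\leavevmode
\begin{enumerate}
\item There are $\sigma\in(0,1]$ and a probability measure $\mu$ on $\cX\times\R$, with first marginal $\mu_X$, such that $\cP_\theta\le\mu/\sigma$ for all $\theta\in\Theta$.
\item For each $\eps>0$ there is a finite $B_\eps>0$ with $\norm{(|f|-B_\eps)_+}_{\cD}\le\eps$ for all $\theta\in\Theta$.
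\end{enumerate}
\end{assumption}

The assumption says nothing about selectors, and it is weaker than the hypotheses of \cite[Theorem~4.3]{KLMZ26}. Item~1 is the third of their regularity conditions, with $\sigma^2$ renamed $\sigma$. It gives $\cD\le\mu_X/\sigma$, so item~2 follows when $\hF$ is totally bounded, hence uniformly integrable, in $L_1(\mu_X)$.

We also restate their two conditions in equivalent forms.

\begin{condition}[Identifiability condition]\label{cond:id}
If $\theta,\theta'\in\Theta$ and $\cC_\theta=\cC_{\theta'}$, then $f=f'$ holds $\cD$-a.e.
\end{condition}

\begin{condition}[Estimation condition of \cite{KLMZ26}]\label{cond:tv}
For each $\eps>0$ there is $m>0$ such that all $\theta,\theta'\in\Theta$ with $\norm{f-f'}_{\cD'}\ge\eps$ satisfy $\dTV(\cC_\theta,\cC_{\theta'})\ge m$.
\end{condition}

They state Condition~\ref{cond:id} through the observed kernels $s(x,y)\cQ(y-f(x))$, and their Theorem~4.1 proves the equivalence. They state Condition~\ref{cond:tv} as a lower bound $R(\eps)$ on a discrepancy. The proof of their Theorem~4.3 shows that this discrepancy lies between $\dTV$ and $5\dTV$, so one may take $m=R(\eps)/5$.

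\section{Our Results}

We first characterize estimation. We then relate the characterization to Conditions~\ref{cond:id} and~\ref{cond:tv} in turn.

\subsection{Characterization of the Estimability of $f^\star$}\label{sec:main}

Condition~\ref{cond:tv} says that each conflicting pair of tuples is separated by some test, which may be tailored to the pair. Our condition says that such a test can be guessed without knowing the pair.

\begin{mdframed}
\begin{condition}[Random-test condition]\label{cond:random}
The class $\Theta$ satisfies the condition at accuracy $\eps$, with parameters $\gamma\in(0,1]$ and $L\ge0$, if there are a random test $t\sim\Pi$ and measurable functions $g_\theta\colon\cX\to\R$, one for each $\theta\in\Theta$, such that for all $\theta,\theta'\in\Theta$,
\[
\norm{g_\theta-f'}_{\cD'}>\eps
\quad\Longrightarrow\quad
\Pi\big(t\text{ $\gamma$-separates }\cC_\theta\text{ and }\cC_{\theta'}\big)\ge e^{-L}.
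\]
Let $\kappa(\eps)$ be the infimum of $(L+1)/\gamma$ over all such parameters, or $\infty$ if there are none.
\end{condition}
\end{mdframed}

The function $g_\theta$ is the answer we give when the data look like $\theta$. Taking $\theta'=\theta$ shows that $\norm{g_\theta-f}_{\cD}\le\eps$. We allow $g_\theta\ne f$ because the loss ignores the values of $f$ outside the support of $\cD$. If $\hD$ is a singleton, one may take $g_\theta=f$ at the cost of doubling $\eps$.

\begin{theorem}[Characterization]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Suppose $\Theta$ satisfies Condition~\ref{cond:random} at accuracy $\eps$ with parameters $(\gamma,L)$. For every $\delta\in(0,1)$ and $n\ge(L+\log(6/\delta))/\gamma$, some estimator has error at most $\eps$ with probability at least $1-\delta$, uniformly over $\Theta$. In particular, $n^\star(\eps)\le6\kappa(\eps)$.
\item[(ii)] Suppose Assumption~\ref{asmp:reg} holds and $n=n^\star(\eps)<\infty$. Then Condition~\ref{cond:random} holds at accuracy $180\eps$ with
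\[
\gamma=\frac1{32000\,n}
\qquad\text{and}\qquad
L=\big(3n+\lceil 50B_\eps/\eps\rceil\big)\log\frac2\sigma+2\log(16000\,n).
\]
\end{enumerate}
Hence, under Assumption~\ref{asmp:reg}, $\Theta$ enables estimation if and only if it satisfies Condition~\ref{cond:random} at every accuracy.
\end{theorem}

Problem~1 of \cite{KLMZ26} is phrased in terms of expected error. Under Assumption~\ref{asmp:reg} the two notions agree. One direction is Markov's inequality. For the other, clip the estimator from (i) to $[-B_\eps,B_\eps]$. Its expected error is then at most $2\eps+2B_\eps\delta$, and $\delta$ is arbitrary.

\subsubsection{Technical Overview: From an Estimator to a Random Test}

Part (i) is a voting argument. Part (ii) faces three obstacles.

First, the loss depends on the unknown covariate law, so an estimator does not directly distinguish two tuples. We define $g_\theta$ as a pointwise median and use a small auxiliary sample to evaluate the loss.

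Second, the estimator uses $n$ observations jointly. Replacing them one at a time finds a coordinate whose mean changes by about $1/n$. Without a variance bound, this yields a margin of only $1/n^2$. We therefore delete observations at random, which bounds the sum of the squared effects of all coordinates. Interpolating between the two laws with arcsine weights then transfers this bound to both endpoints, with no logarithmic loss.

Third, the resulting test depends on the pair of tuples. It does so only through $O(n+B_\eps/\eps)$ observations, and these can be guessed. However complex the selector is, it contributes one bit to each observation.

\subsubsection{Proof of the Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $Z_1,\dots,Z_n$ be the sample. Say that $t$ \emph{refutes} $\theta$ if $\cC_\theta$ is $\gamma$-positive for $t$ and $\sum_it(Z_i)\le0$, or if $\cC_\theta$ is $\gamma$-negative for $t$ and $\sum_it(Z_i)\ge0$. Say that $\theta$ \emph{survives} if $\Pi(t\text{ refutes }\theta)<e^{-L}/2$.

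\step{Step 1 (The true tuple survives).}
Suppose the sample comes from $\cC_\theta$. By Markov's inequality applied to $\exp(\mp\sum_it(Z_i))$, a fixed test refutes $\theta$ with probability at most $e^{-n\gamma}$. By Fubini's theorem and Markov's inequality again, $\theta$ fails to survive with probability at most $2e^{L-n\gamma}\le\delta/3$.

\step{Step 2 (Survivors agree).}
A test that $\gamma$-separates $\cC_\theta$ and $\cC_{\theta'}$ refutes at least one of the two tuples, on every sample. If both survive, such tests have $\Pi$-measure less than $e^{-L}$. Hence $\norm{g_\theta-f'}_{\cD'}\le\eps$.

\step{Step 3 (The estimator).}
Fix $\theta_1,\theta_2,\ldots\in\Theta$ whose censored laws are dense in total variation. Output $g_{\theta_j}$ for the first $\theta_j$ that survives, and $0$ if none does. This rule is measurable. Some $\theta_k$ has $\dTV(\cC_{\theta_k},\cC_{\theta^\star})\le\delta/(3n)$, so it survives with probability at least $1-2\delta/3$ under $\cC_{\theta^\star}^n$. Thus, with probability at least $1-\delta$, both $\theta_k$ and $\theta^\star$ survive. Step~2 then bounds the error by $\eps$.

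For $\delta=1/10$ we have $\lceil(L+\log60)/\gamma\rceil\le6(L+1)/\gamma$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $B=B_\eps$, $\alpha=2\eps$, and $r=\lceil100B/\alpha\rceil$. Take an estimator that attains $n=n^\star(\eps)$ and clip it to $[-B,B]$. The result $\hat f$ has error at most $\alpha$ with probability at least $0.9$.

\step{Step 1 (The functions $g_\theta$).}
Let $g_\theta(x)$ be the smallest median of $\hat f_S(x)$ under $S\sim\cC_\theta^n$. It is measurable in $x$. Fix $\theta,\theta'$ with $\norm{g_\theta-f'}_{\cD'}>180\eps=90\alpha$, and write $\cC=\cC_\theta$ and $\cC'=\cC_{\theta'}$. We claim that
\begin{equation}\label{eq:far}
\Pr\nolimits_{S\sim\cC^n}\big(\norm{\hat f_S-f'}_{\cD'}>9\alpha\big)\ge0.4 .
\end{equation}
Otherwise the complementary event $G$ has probability at least $0.6$. For each $x$, the median property gives $|\hat f_S(x)-f'(x)|\ge|g_\theta(x)-f'(x)|$ with probability at least $1/2$. Therefore
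\[
\E\big[\mathbf 1_G\,|\hat f_S(x)-f'(x)|\big]\ge0.1\,|g_\theta(x)-f'(x)| .
\]
Integrating against $\cD'$ gives $9\alpha\ge0.1\norm{g_\theta-f'}_{\cD'}$, a contradiction.

\step{Step 2 (A statistic of $n$ observations).}
Let $W\sim\cC'^{\,n+r}$ be an auxiliary sample, independent of $S$. Let $S'$ be its first $n$ entries, and let $x_1,\dots,x_r$ be the covariates of the remaining entries. Define
\[
\phi_W(S)=\mathbf 1\Big\{\frac1r\sum_{j=1}^r|\hat f_S(x_j)-\hat f_{S'}(x_j)|>4\alpha\Big\}.
\]
Put $a=\norm{\hat f_S-\hat f_{S'}}_{\cD'}$. If $S\sim\cC^n$, then \eqref{eq:far} gives $a\ge8\alpha$ with probability at least $0.36$. If $S\sim\cC'^{\,n}$, then $a\le2\alpha$ with probability at least $0.81$.

Given $S$ and $S'$, the average in $\phi_W$ has mean $a$ and variance at most $2Ba/r$. When $a\ge8\alpha$ or $a\le2\alpha$, Chebyshev's inequality shows that it falls on the wrong side of $4\alpha$ with probability at most $B/(r\alpha)\le0.01$. Hence
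\begin{equation}\label{eq:gap}
\E_W\,(\cC^n-\cC'^{\,n})[\phi_W]\ge0.36\cdot0.99-0.19-0.01\ge1/7 .
\end{equation}

\step{Step 3 (Random deletion).}
Let $N=2n$, $z\in\cZ^N$, and $b\in\{0,1\}^N$. If $b$ has at least $n$ ones, let $\Psi(z,b)$ be $\phi_W$ applied to the first $n$ entries $z_j$ with $b_j=1$. Otherwise let $\Psi(z,b)=0$. For uniform $b$, define
\[
\psi(z)=\E_b\,\Psi(z,b)\qquad\text{and}\qquad\psi_i(z)=\E_b\big[(2b_i-1)\Psi(z,b)\big].
\]
These functions also depend on $W$. Since $b$ has at least $n$ ones with probability at least $1/2$, \eqref{eq:gap} gives
\[
\Delta:=\E_W\,(\cC^N-\cC'^{\,N})[\psi]\ge1/14 .
\]
The functions $\psi_i$ have two properties. First, $\psi(z)-\psi_i(z)=\E_b[\Psi(z,b)\mid b_i=0]$ does not depend on $z_i$. Second, the signs $2b_i-1$ are orthonormal and centered, so Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{i=1}^N\psi_i(z)^2\le\operatorname{Var}_b\Psi(z,b)\le\frac14\qquad\text{for every }z\text{ and }W .
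\end{equation}

\step{Step 4 (A test of one observation).}
Let $\cC_u=u\,\cC+(1-u)\,\cC'$. Write $\psi_i(z_{-i},\cdot)$ for $\psi_i$ as a function of its $i$th argument. The signed measure $\cC-\cC'$ has total mass zero, so the product rule and the first property give
\begin{equation}\label{eq:deriv}
\frac{d}{du}\,\cC_u^N[\psi]=\sum_{i=1}^N\ \E_{z_{-i}\sim\cC_u^{N-1}}\,(\cC-\cC')\big[\psi_i(z_{-i},\cdot)\big].
\end{equation}
Independently of $W$ and of each other, draw $i$ uniformly from $\{1,\dots,N\}$ and draw $u\in(0,1)$ with density $1/(\pi\sqrt{u(1-u)})$. Then draw $z_{-i}\sim\cC_u^{N-1}$ and set
\[
v=\tfrac1{22}\sqrt{u(1-u)}\;\psi_i(z_{-i},\cdot).
\]
By \eqref{eq:bessel}, $|v|\le1/88$. Integrating \eqref{eq:deriv} over $u$ and using $14\pi<44$, we get
\[
\E\,(\cC-\cC')[v]=\frac{\Delta}{22\pi N}\ge\frac1{968N}.
\]
Next, $u(1-u)(\cC+\cC')\le\cC_u$. Together with \eqref{eq:bessel}, this gives
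\[
\E\,(\cC+\cC')[v^2]\le\frac1{484N}\,\E_{W,u}\,\cC_u^N\Big[\sum_{i}\psi_i^2\Big]\le\frac1{1936N}.
\]
So the gain $V=V(v;\cC,\cC')$ satisfies $\E V\ge1/(1936N)\ge8\gamma$. Since $V\le1$, we have $V\ge4\gamma$ with probability at least $4\gamma$.

Finally, draw an independent $c$ uniformly from $[-1,1]$ and put $t=v-c$. Then $\cC$ is $\gamma$-positive and $\cC'$ is $\gamma$-negative for $t$ whenever
\[
\gamma+\log\cC'[e^{v}]\le c\le-\gamma-\log\cC[e^{-v}] .
\]
Both endpoints lie in $[-1,1]$. If $V\ge4\gamma$, the interval has length at least $2\gamma$ by \eqref{eq:gain}. Thus $t$ $\gamma$-separates $\cC$ and $\cC'$ with probability at least $4\gamma^2$.

\step{Step 5 (Removing the dependence on the pair).}
The test $t$ is a fixed measurable function of $(i,u,c,W,z_{-i})$. The pair $(\theta,\theta')$ enters only through the law of $(W,z_{-i})$. Given $(i,u,c)$, this law is a product of fewer than $3n+r$ factors, each equal to $\cC'$ or $\cC_u$.

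Let $\cR$ be the law obtained by drawing from $\mu$ and hiding the outcome with probability $1/2$. Item~1 of Assumption~\ref{asmp:reg} gives
\begin{equation}\label{eq:flat}
\cC_{\theta}\le(2/\sigma)\,\cR\qquad\text{for every }\theta\in\Theta ,
\end{equation}
and the same bound holds for mixtures. Define $\Pi$ by drawing $(i,u,c)$ as above and all entries of $W$ and $z_{-i}$ independently from $\cR$. This random test does not depend on $(\theta,\theta')$. By \eqref{eq:flat}, it $\gamma$-separates $\cC$ and $\cC'$ with probability at least $4\gamma^2(\sigma/2)^{3n+r}=e^{-L}$.
\end{proof}

\subsection{When Identification Implies Estimation}\label{sec:closure}

In this subsection, suppose that item~1 of Assumption~\ref{asmp:reg} holds, that $\hF$ is a totally bounded subset of $L_1(\mu_X)$, and that $\hD$ and $\hQ$ are totally bounded in total variation. The class $\hS$ is arbitrary.

Give regressors, covariate laws, and noise laws these metrics. Give selectors the weak topology of $L_2(\mu)$, in which the set of all selectors is compact and metrizable. Let $\overline\Theta$ be the closure of $\Theta$ among all tuples, in the product topology. It is compact and metrizable.

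\begin{theorem}[Estimation Is Identification of the Closure]\label{thm:closure}
In this setting, $\Theta$ and $\overline\Theta$ have the same sample complexity $n^\star(\eps)$ for every $\eps>0$, and the following are equivalent:
\begin{enumerate}
\item[(a)] $\Theta$ enables estimation;
\item[(b)] $\overline\Theta$ satisfies Condition~\ref{cond:id};
\item[(c)] $\overline\Theta$ satisfies Condition~\ref{cond:tv}.
\end{enumerate}
\end{theorem}

For example, let $\Theta$ be Cartesian, let $\hF,\hD,\hQ$ be compact, and let $\hS$ be convex and closed in $L_1(\mu)$. Closed convex sets are weakly closed, so $\overline\Theta=\Theta$. For such classes, identifiability alone gives uniform estimation.

\begin{proof}
\textbf{Step 1 (Continuity).}
Let $\theta_j\to\theta$ in $\overline\Theta$. All covariate laws in $\overline\Theta$ are at most $\mu_X/\sigma$, so $\norm{f_j-f}_\cD\to0$. Put $\omega(a)=\dTV(\cQ(\cdot-a),\cQ)$. This function is bounded and tends to $0$ as $a\to0$. Hence
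\[
\dTV(\cP_{\theta_j},\cP_\theta)\le\dTV(\cD_j,\cD)+\dTV(\cQ_j,\cQ)+\cD[\omega(f_j-f)]\to0 .
\]
In particular, $\cP_\theta\le\mu/\sigma$ throughout $\overline\Theta$. So $\cC_\theta$ does not depend on the versions chosen for $f$ and $s$, and \eqref{eq:flat} holds. For a test $t$,
\[
\cC_\theta[t]=\int\big(t(x,\emptyset)+s(x,y)\,(t(x,y)-t(x,\emptyset))\big)\,d\cP_\theta(x,y).
\]
Since $d\cP_\theta/d\mu$ is bounded and $s_j\to s$ weakly, we get $\cC_{\theta_j}[t]\to\cC_\theta[t]$.

The densities $d\cC_{\theta_j}^n/d\cR^n$ are bounded by $(2/\sigma)^n$, and products of tests span a dense subspace of $L_2(\cR^n)$. It follows that $\cC_{\theta_j}^n(A)\to\cC_\theta^n(A)$ for every $n$ and every event $A$.

\step{Step 2 (Estimators extend to the closure).}
Let $\hat f$ attain $n=n^\star(\eps)$ for $\Theta$, and let $\theta_j\in\Theta$ converge to $\theta$. For an integer $K\ge1$, put $\ell^K_\theta(g)=\cD[\min\{|g-f|,K\}]$. Uniformly in $g$,
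\[
|\ell^K_{\theta_j}(g)-\ell^K_\theta(g)|\le K\,\dTV(\cD_j,\cD)+\norm{f_j-f}_\cD\to0 .
\]
So the event $A_K=\{\ell_\theta^K(\hat f_S)\le\eps+1/K\}$ has $\cC_{\theta_j}^n$-probability at least $0.9$ for large $j$. By Step~1, $\cC_\theta^n(A_K)\ge0.9$. The events $A_K$ decrease to $\{\norm{\hat f_S-f}_\cD\le\eps\}$. Thus $\hat f$ works on $\overline\Theta$, and the two sample complexities agree.

If $\theta,\theta'\in\overline\Theta$ have the same censored law, then $\cD=\cD'$ and their success events intersect. So $\norm{f-f'}_\cD\le2\eps$. This shows that (a) implies (b).

\step{Step 3 (Compactness).}
Assume (b) and fix $\eps>0$. The map $(\theta,\theta')\mapsto\norm{f-f'}_{\cD'}$ is continuous on $\overline\Theta^2$, by dominated convergence and the bound $\cD'\le\mu_X/\sigma$. So the pairs at which it is at least $\eps$ form a compact set.

Each such pair has distinct censored laws. By Lemma~\ref{lem:convex}, some test separates them with a positive margin. By Step~1, the same test separates all nearby pairs with half that margin. Hence finitely many tests separate all such pairs, with a common margin $\gamma>0$. By \eqref{eq:hell}, this gives (c). Taking $\Pi$ uniform on these tests and $g_\theta=f$ gives Condition~\ref{cond:random}, and so (a). Finally, (c) implies (b) directly.
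\end{proof}

\subsection{Estimation without Covering the Selection Functions}\label{sec:convex}

We next verify Condition~\ref{cond:random} with explicit parameters. Call $\hS$ \emph{closed under covariate-dependent mixing} if it contains $w(x)s(x,y)+(1-w(x))s'(x,y)$ for all $s,s'\in\hS$ and all measurable $w\colon\cX\to[0,1]$. Examples are all selectors that lie between two given functions, and all selectors that are nondecreasing in $y$.

\begin{theorem}[Finite-Sample Estimation]\label{thm:convex}
Let $\dist$ be $\dTV$ or $\dH$, and let $m\in(0,1]$. Suppose that $\dist(\cC_\theta,\cC_{\theta'})\ge m$ for all $\theta,\theta'\in\Theta$ with $\norm{f-f'}_{\cD'}\ge\eps$. Suppose also that one of the following holds.
\begin{enumerate}
\item The censored laws can be partitioned into $M$ cells of $\dist$-diameter at most $m/4$.
\item The class $\Theta$ is the product of a convex class $\hS$ with a class of triples $(f,\cD,\cQ)$, and the latent laws can be partitioned into $M$ such cells.
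\item The class $\Theta$ is Cartesian, $\hD$ is convex, and $\hS$ is closed under covariate-dependent mixing. Moreover, $\hF\times\hQ$ can be partitioned into $M$ cells of diameter at most $m/4$ for the distance $\sup_{\cD\in\hD}\dist(\cP_{f,\cD,\cQ},\cP_{f',\cD,\cQ'})$.
\end{enumerate}
Then Condition~\ref{cond:random} holds with $\gamma=m^2/32$ and $L=2\log M$, at accuracy $\eps$ in cases 1 and 2 and at accuracy $3\eps$ in case 3. Hence $O(m^{-2}\log(2M/\delta))$ samples give that accuracy with probability at least $1-\delta$.
\end{theorem}

To compare with \cite[Theorem~4.3]{KLMZ26}, assume their regularity conditions, under which noise densities are $\Lambda$-Lipschitz in $L_1$ under translation. Then
\begin{align*}
\dTV(\cP_\theta,\cP_{\theta'})&\le\dTV(\cD,\cD')+\dTV(\cQ,\cQ')+(\Lambda/\sigma)\norm{f-f'}_{\mu_X},\\
\dTV(\cC_\theta,\cC_{\theta'})&\le\dTV(\cP_\theta,\cP_{\theta'})+\norm{s-s'}_{\mu}/\sigma .
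\end{align*}
Take $\dist=\dTV$ and $m=R(\eps)/5$. Let $N_\hF,N_\hS,N_\hD,N_\hQ$ be the covering numbers at a small constant multiple of $R(\eps)$. The three cases give
\[
M\le N_\hF N_\hS N_\hD N_\hQ,\qquad M\le N_\hF N_\hD N_\hQ,\qquad M\le N_\hF N_\hQ .
\]
The first recovers their bound, without their lower bound on the selection probability. The other two remain finite when $N_\hS=\infty$.

\begin{proof}
Take $g_\theta=f$. Call $(\theta,\theta')$ \emph{far} if $\norm{f-f'}_{\cD'}$ exceeds the stated accuracy. The \emph{type} of a far pair is its pair of cells, so there are at most $M^2$ types. It suffices to find, for each type, one test that $\gamma$-separates all far pairs of that type. We then let $\Pi$ be uniform on these tests.

Fix a far pair $(\bar\theta,\bar\theta')$ of the given type. Define sets $A,A'$ of censored laws as follows.
\begin{enumerate}
\item In case 1, let $A=\{\cC_{\bar\theta}\}$ and $A'=\{\cC_{\bar\theta'}\}$.
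\item In case 2, obtain $A$ from $\bar\theta$ and $A'$ from $\bar\theta'$ by letting the selector range over $\hS$.
\item In case 3, also let the covariate law range over $\hD$. In $A'$, keep only the covariate laws $\cD$ with $\norm{\bar f-\bar f'}_\cD\ge\eps$.
\end{enumerate}
By hypothesis, $A$ and $A'$ are at distance at least $m$. They are also convex. In case 2, the censored law is affine in $s$. In case 3, mixing the laws for $(s_1,\cD_1)$ and $(s_2,\cD_2)$ with weights $a$ and $1-a$ gives the law for
\[
\cD=a\cD_1+(1-a)\cD_2,\qquad s=ws_1+(1-w)s_2,\qquad w=a\,\frac{d\cD_1}{d\cD},
\]
and the constraint in $A'$ is linear in $\cD$.

Let $(\theta,\theta')$ be any far pair of this type. We claim that $\cC_\theta$ is within $m/4$ of $A$ and that $\cC_{\theta'}$ is within $m/4$ of $A'$. This is immediate in case 1. In the other cases it holds because censoring two latent laws by the same selector does not increase their distance.

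In case 3 we must also check that $\cD'$ is allowed in $A'$. The tuples $(f,s,\cD',\cQ)$ and $(\bar f,s,\cD',\bar\cQ)$ have censored laws at distance less than $m$, so $\norm{f-\bar f}_{\cD'}<\eps$. Likewise $\norm{f'-\bar f'}_{\cD'}<\eps$. Since $\norm{f-f'}_{\cD'}>3\eps$, we get $\norm{\bar f-\bar f'}_{\cD'}>\eps$.

The $(m/4)$-neighborhoods of $A$ and $A'$, taken among the dominated laws, are convex. Their $\dist$-distance is at least $m/2$, so their Hellinger distance is at least $m/(2\sqrt2)$. Lemma~\ref{lem:convex} supplies the test.
\end{proof}

\section{Implications of Our Results}\label{sec:app}

\subsection{$f^\star$ Can Be Well Separated Yet Not Estimable}

The following examples show that Condition~\ref{cond:tv} does not characterize estimation, and that the losses in Theorem~\ref{thm:main}(ii) are real. The proof is in Appendix~\ref{app:tight}.

\begin{proposition}\label{prop:tight}
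Let $0<\eps\le1/4$. In each class below, the regressors are the constants $0$ and $1$.
\begin{enumerate}
\item For every $k\ge1$, there is a Cartesian class satisfying Assumption~\ref{asmp:reg} with $\sigma=2/3$, for which $n^\star(\eps)$ has order $\sqrt k$ and $\kappa(\eps)\ge2k$.
\item The union of these classes is Cartesian and has finite $\hF,\hD,\hQ$. It satisfies Assumption~\ref{asmp:reg} and Conditions~\ref{cond:id} and~\ref{cond:tv}, with $m=1/8$. Yet $n^\star(\eps)=\infty$.
\item For every prime $q\ge11$, there is a class satisfying Assumption~\ref{asmp:reg} with $\sigma=2/(3q)$, for which $n^\star(\eps)\le3$ and $\kappa(\eps)\ge\log(q/2)$. Without item~1 of the assumption, one can have $n^\star(\eps)\le3$ and $\kappa(\eps)=\infty$.
\end{enumerate}
\end{proposition}

\subsection{Revisiting Bounded-Friction Participation Costs}

In \cite[Section~5.4]{KLMZ26}, an agent participates according to an index that is linear in the outcome up to a bounded friction. We take a probit link. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $0<\rho_L\le\rho_U$ and $h_0>0$, and let
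\[
\hS_{\rm BF}=\big\{(x,y)\mapsto\Phi(\rho(x)y-h(x,y)) : \rho,h\text{ measurable},\ \rho_L\le\rho\le\rho_U,\ |h|\le h_0\big\}.
\]
Let $\cX$ be the unit ball of $\R^d$, let $\hF=\{x\mapsto\langle w,x\rangle:\norm{w}_2\le1\}$, let $\hQ=\{\mathcal N(0,1)\}$, and let $\hD$ contain all laws on $\cX$ with a Lebesgue density. Let $\Theta$ be the Cartesian class. Neither $\hS_{\rm BF}$ nor $\hD$ has finite covers at small scales.

The information about $f$ lies in the upper tail, where nearly everyone participates. Slow rates under such ``identification at infinity'' are familiar from \cite{AS98}. Here we can find the exponent exactly.

\begin{theorem}\label{thm:friction}
For every $q>2+1/\rho_L^2$ and $\eps,\delta\in(0,1/2)$,
\[
O\Big(\frac{d\log(1/\eps)+\log(1/\delta)}{\eps^{q}}\Big)
\]
samples give error at most $\eps$ with probability at least $1-\delta$. The implied constant depends only on $q,\rho_L,h_0$. Conversely, $n^\star(\eps)\ge\eps^{-2-1/\rho_L^2+o(1)}$ as $\eps\to0$.
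\end{theorem}

\begin{proof}
\textbf{Upper bound.}
Enlarge $\hS_{\rm BF}$ to all selectors with $s(x,y)\ge\Phi(\rho_Ly-h_0)$ for $y\ge0$. This class is closed under covariate-dependent mixing. Fix two tuples and a covariate at which their regressors take values $u<u+a$ in $[-1,1]$. Put
\[
y_0=2+\big(h_0+\sqrt{2\log(4/a)}\big)/\rho_L .
\]
For $y\ge y_0$, every selector is at least $1-a/4\ge e^{-a/2}$, and $\varphi(y-u-a)\ge e^a\varphi(y-u)$.

Consider the event that the outcome is observed and is at least $y_0$. Its conditional probability is at most $p=1-\Phi(y_0-u)$ under the first tuple, and at least $e^{a/2}p$ under the second. So the conditional laws have squared Hellinger distance at least
\[
\tfrac12\,p\,(e^{a/4}-1)^2\ge\tfrac1{32}\,a^2\big(1-\Phi(y_0+1)\big)\ge c\,a^{q}\qquad\text{for all }a\in(0,2],
\]
where $c=c(q,\rho_L,h_0)>0$. The last step uses $1-\Phi(y_0+1)=a^{1/\rho_L^2+o(1)}$ as $a\to0$.

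Now let $\norm{f-f'}_{\cD'}\ge\eps$, and put $\theta''=(f,s,\cD',\cQ)$. Jensen's inequality gives $\dH^2(\cC_{\theta''},\cC_{\theta'})\ge c\eps^q$. Also $\dH(\cC_{\theta''},\cC_\theta)=\dH(\cD',\cD)\le\dH(\cC_\theta,\cC_{\theta'})$. By the triangle inequality, $\dH(\cC_\theta,\cC_{\theta'})\ge m:=\sqrt{c\eps^q}/2$.

Unit-variance Gaussians have Hellinger distance at most the difference of their means. So case~3 of Theorem~\ref{thm:convex} applies with $M=(O(1/m))^d$. Rescaling $\eps$ gives the bound.

\step{Lower bound.}
Let $\eps$ be small and let $\cD$ be supported on $\{x_1\ge1/2\}$. Take $f=0$ and $f'(x)=5\eps x_1$, so that $\norm{f-f'}_\cD>2\eps$. Fix $\tau\in(0,1)$. Write $a=f'(x)\in[2.5\eps,5\eps]$ and $y_1=\sqrt{2\tau\log(1/a)}/\rho_L$. On the support of $\cD$, define
\[
s'(x,y)=\Phi(\rho_Ly),\qquad
s(x,y)=\begin{cases}\Phi(\rho_Ly)\,e^{ay-a^2/2},&y\le y_1,\\ \Phi(\rho_Ly),&y>y_1.\end{cases}
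\]
Elsewhere let both equal $\Phi(\rho_Ly)$.

We check that $s\in\hS_{\rm BF}$, that is, $\Phi(\rho_Ly-h_0)\le s\le\Phi(\rho_Ly+h_0)$. The function $\lambda=(\log\Phi)'$ is positive and decreasing, so it suffices that
\[
a(|y|+1)\le h_0\,\lambda(\rho_Ly+h_0)\qquad\text{for all }y\le y_1 .
\]
For $y\le0$, this holds for small $a$ because $\lambda(z)\ge-z$ and $\lambda(\rho_Ly+h_0)\ge\lambda(h_0)$. For $0\le y\le y_1$, the left side is at most $a^{1+o(1)}$, while the right side is at least $h_0\varphi(\rho_Ly_1+h_0)=a^{\tau+o(1)}$.

The kernels $k(y)=s(x,y)\varphi(y)$ and $k'(y)=s'(x,y)\varphi(y-a)$ agree for $y\le y_1$. For $y>y_1$, they satisfy $|k'-k|\le aye^{ay}k$. Hence
\[
I:=\int\frac{(k'-k)^2}{k}\,dy\le a^2\int_{y_1}^\infty y^2e^{2ay}\varphi(y)\,dy=a^{2+\tau/\rho_L^2+o(1)} .
\]
By Cauchy--Schwarz, the two conditional probabilities of censoring differ by at most $\sqrt I$. The one under $s'$ is at least $\Phi(-1)/2$. So the conditional laws have squared Hellinger distance $O(I)$, and $\dH^2(\cC_\theta,\cC_{\theta'})\le\eps^{2+\tau/\rho_L^2+o(1)}$.

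The success events for $\theta$ and $\theta'$ are disjoint. Thus $n=n^\star(\eps)$ satisfies $\dTV(\cC_\theta^n,\cC_{\theta'}^n)\ge0.8$, which forces $n\,\dH^2(\cC_\theta,\cC_{\theta'})\ge0.32$. Let $\tau\to1$.
\end{proof}

\subsection{Characterization for Arbitrary Covariate Distributions}

Assumption~\ref{asmp:reg} fails when every covariate law on an infinite domain is allowed. Since covariates are always observed, we can condition on them instead. To avoid measurability questions, we take $\cX$ countable.

Recall that $\hF$ \emph{$\alpha$-shatters} $x_1,\dots,x_k$ if there are levels $r_j$ such that, for every $b\in\{\pm1\}^k$, some $f_b\in\hF$ has $b_j(f_b(x_j)-r_j)\ge\alpha$ for all $j$. The supremum of such $k$ is the \emph{fat-shattering dimension} at scale $\alpha$.

\begin{theorem}[Distribution-Free Characterization]\label{thm:free}
Let $\cX$ be countable. Fix a class of triples $(f,s,\cQ)$, and let $\hF$ be the set of its regressors. Suppose that $|f|\le B$ for all $f\in\hF$. Suppose also that some probability density $\mu_Y$ and some $\sigma>0$ satisfy $\cQ(y-u)\le\mu_Y(y)/\sigma$ for every noise law in the class and all $|u|\le B$. Let $\Theta_\cD$ combine the triples with the covariate law $\cD$, and let $\Theta=\bigcup_\cD\Theta_\cD$, over all laws on $\cX$. Then $\Theta$ enables estimation if and only if
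\begin{enumerate}
\item[(a)] $\hF$ has finite fat-shattering dimension at every scale, and
\item[(b)] for each $\eps>0$, the value $\kappa(\eps)$ of $\Theta_\cD$ is bounded over all finitely supported $\cD$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{($\Rightarrow$) Estimation requires (a) and (b).}
Each $\Theta_\cD$ satisfies Assumption~\ref{asmp:reg} with $\mu=\cD\otimes\mu_Y$ and the same $\sigma$ and $B$. So Theorem~\ref{thm:main}(ii) gives (b).

For (a), let $\cD$ be uniform on $k$ points that are $\alpha$-shattered. Choose for each $b$ a tuple in $\Theta_\cD$ with regressor $f_b$. A function $g$ with $\norm{g-f_b}_\cD\le\alpha/4$ has $b_j(g(x_j)-r_j)>0$ for at least $3k/4$ indices. By Hoeffding's inequality, a fixed $g$ does this for at most an $e^{-k/8}$ fraction of the vectors $b$. Put $n=n^\star(\alpha/4)$. Averaging the success probability over $b$ and applying \eqref{eq:flat} gives $0.9\le(2/\sigma)^ne^{-k/8}$. This bounds $k$.

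\step{($\Leftarrow$) Properties (a) and (b) give estimation.}
Let $\kappa_0$ exceed the bound in (b), and let $n\ge\kappa_0\log(6/\delta)$. Condition on the covariates, and let $\cD_n$ be their empirical law. The observations are now independent, and the average of their laws is the censored law $\cC$ of $(f^\star,s^\star,\cD_n,\cQ^\star)$.

Run the procedure of Theorem~\ref{thm:main}(i) for $\Theta_{\cD_n}$, with parameters satisfying $(L+1)/\gamma\le\kappa_0$. Its proof used the law of the sample in two places, and both remain valid. First, $\prod_i\E\,e^{\mp t(Z_i)}\le\cC[e^{\mp t}]^n$ by the inequality of arithmetic and geometric means. Second, for two tuples in $\Theta_{\cD_n}$, the total variation distances between the conditional laws of the $Z_i$ sum to $n$ times the distance between the censored laws.

So with probability at least $1-\delta$, the selected tuple $\hat\theta$ satisfies $\norm{g_{\hat\theta}-f^\star}_{\cD_n}\le\eps$. Output its regressor $\hat f\in\hF$. Since $\norm{g_{\hat\theta}-\hat f}_{\cD_n}\le\eps$, we have $\norm{\hat f-f^\star}_{\cD_n}\le2\eps$.

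Alon, Ben-David, Cesa-Bianchi, and Haussler \cite{ABCH97} show that a bounded class satisfying (a) has sup-norm covers of size $\exp(O(\log^2n))$ on any $n$ points, at each fixed scale. The same then holds for $\{|f-f'|:f,f'\in\hF\}$. By symmetrization and Hoeffding's inequality, $\sup_{f,f'}\big|\norm{f-f'}_{\cD_n}-\norm{f-f'}_{\cD^\star}\big|\to0$ in probability, uniformly in $\cD^\star$. For large $n$, the error is therefore at most $3\eps$ with probability at least $1-2\delta$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

We use Fan's minimax theorem \cite{Fan53}. Let $U$ be a compact convex subset of a Hausdorff topological vector space, and let $T$ be convex. If $F\colon U\times T\to\R$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_U\inf_TF=\inf_T\max_UF$.

Let $\nu$ be a dominating probability measure. The set $U=\{v:|v|\le1\}$ is weakly compact in $L_2(\nu)$. On $U$, the gain $V(v;\cP,\cP')$ is concave and norm-continuous in $v$, hence weakly upper semicontinuous. It is affine in $(\cP,\cP')\in A\times A'$. For a fixed pair with densities $p,p'$, the choice $v=(p-p')/(2(p+p'))$, with $0/0=0$, gives
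\[
V=\frac14\int\frac{(p-p')^2}{p+p'}\,d\nu\ge\frac14\int(\sqrt p-\sqrt{p'})^2\,d\nu\ge\frac{h^2}2 .
\]
So a single $v\in U$ has gain at least $h^2/2$ for all pairs. Put $a=\sup_{A}\log\cP[e^{-v}]$ and $a'=\sup_{A'}\log\cP'[e^v]$. By \eqref{eq:gain}, $a+a'\le-h^2/2$. The test $t=v+(a-a')/2$ has the required property. \qed

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

Throughout, the noise is uniform on $[0,2]$. The measure $\mu$ is the product of a uniform covariate law and the uniform law on $[0,3]$.

\step{Part 1.}
We embed Paninski's instance for uniformity testing \cite{Pan08}. Let $\cX$ be a single point. Let $s_0$ equal $0$ on $[0,1)$, $1/2$ on $[1,2)$, and $1$ on $[2,3]$. Split $[1,2)$ into $k$ pairs of intervals, all of equal length. For $b\in\{\pm1\}^k$, let $s_b$ equal $1$ on $[0,1)$ and $0$ on $[2,3]$. On the $j$th pair, let $s_b$ be the indicator of the left or the right interval, according to $b_j$. Take the Cartesian class with these selectors.

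For $(f,s)=(1,s_0)$ or $(0,s_b)$, each observation shows an outcome outside $[1,2)$ with probability $1/2$, and such an outcome reveals $f$. Let $\cC_0$ and $\cC_b$ be the laws for the remaining choices $(0,s_0)$ and $(1,s_b)$. Each puts mass $3/4$ on $\emptyset$. The rest of $\cC_0$ is uniform on $[1,2)$, and the rest of $\cC_b$ is uniform on the intervals chosen by $b$.

The uniform law on $2k$ points can be distinguished from all laws at a fixed total variation distance with $O(\sqrt k)$ samples \cite{Pan08}. So $n^\star(\eps)=O(\sqrt k)$. Conversely, for uniformly random $b$, samples from $\cC_b$ and $\cC_0$ can be coupled to agree unless two outcomes fall in the same pair. This has probability at most $n^2/k$, so $n^\star(\eps)=\Omega(\sqrt k)$.

Now suppose Condition~\ref{cond:random} holds with parameters $(\gamma,L)$. The function $g$ attached to $(0,s_0)$ has $|g|\le\eps$, so $|g-1|>\eps$. Averaging over $b$, some test separates $\cC_0$ from $\cC_b$ for all $b$ in a set $G$ of density at least $e^{-L}$. These laws $\cC_b$ all lie on the side opposite to $\cC_0$. So the test also separates $\cC_0$ from their average $\bar\cC$.

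Let $\bar b$ be the average of $G$. Relative to $\cC_0$, the law $\bar\cC$ has density $1\pm\bar b_j$ on the $j$th pair, which has $\cC_0$-mass $1/(4k)$. Hence $\dH^2(\cC_0,\bar\cC)\le\norm{\bar b}_2^2/(8k)$. By Jensen's inequality,
\[
e^{\norm{\bar b}_2^2}\le\E_{b\in G}\,e^{\langle\bar b,b\rangle}\le e^L\prod_j\cosh\bar b_j\le e^{L+\norm{\bar b}_2^2/2},
\]
so $\norm{\bar b}_2^2\le2L$. With \eqref{eq:hell}, this gives $\gamma/2\le L/(4k)$. Therefore $\kappa(\eps)\ge2k$.

\step{Part 2.}
We have $\dTV(\cC_0,\cC_b)=1/8$ for all $k$ and $b$. Every other pair of tuples with different regressors is at distance at least $1/2$. So Conditions~\ref{cond:id} and~\ref{cond:tv} hold for the union. Its sample complexity is $\Omega(\sqrt k)$ for every $k$, hence infinite.

\step{Part 3.}
We use lines over a finite field, as in the lower bounds of \cite{Fel17,FG17}. Let $\cX$ be the affine plane with $q^2$ points, and let the selector be $\mathbf 1\{1\le y<2\}$. One tuple has $f=0$ and uniform covariates. For each line $\ell$, another tuple has $f=1$ and covariates uniform on $\ell$. The conditional law of the observation given $X$ is the same for all tuples. Three uniform points are collinear with probability at most $1/q+1/q^2\le0.1$, so $n^\star(\eps)\le3$.

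Suppose Condition~\ref{cond:random} holds with parameters $(\gamma,L)$, and let $g$ be attached to the first tuple. The average of $|g|$ over the plane is at most $1/4$. So on at least half of the lines its average is at most $1/2$, and there the average of $|g-1|$ exceeds $\eps$. As in Part~1, some test separates the first law from the average of the laws of a set $G$ of at least $e^{-L}q^2/2$ lines.

This average has density $(q/|G|)\sum_{\ell\in G}\mathbf 1_\ell$ relative to the first law. Two lines share at most one point, so the second moment of this density is at most $1+q/|G|$. Hence the squared Hellinger distance is at most $q/(2|G|)\le e^L/q$. By \eqref{eq:hell}, $\gamma\le2e^L/q$. Therefore
\[
(L+1)/\gamma\ge L+1/\gamma\ge\log(q/2)+\log\gamma+1/\gamma\ge\log(q/2).
\]
Finally, take the union of these classes over all primes $q\ge11$, on disjoint planes. It still has $n^\star(\eps)\le3$, and it has $\kappa(\eps)=\infty$. \qed

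\end{document}
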